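# Convergence of Uncertainty Sampling without Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Raj and Bach proved that a margin-based uncertainty sampling algorithm has hinge loss $O(1/n)$ on separable data, for any number of classes, provided that its iterates are averaged. We ask whether the model that selects the labels, the last iterate, is itself accurate. For two classes we prove the rate $O(1/n)$, with a polynomial constant. For many classes this rate fails. If the normalized margin is $1/G$ and the number of classes is unrestricted, the worst-case hinge loss of the last iterate is $(\log n)^{\Theta(G^2)}/n$ for large $G$. The perceptron mistake bound thus reappears as the exponent of the logarithm. The upper bound holds for every query rule that is bounded away from zero, and the lower bound needs only $O(\log n)$ classes.

## 1 Introduction

Active learning lowers the cost of annotation by letting the learner decide which labels to request. In uncertainty sampling [12], the current model requests labels mostly near its own decision boundary. Raj and Bach [15] analyzed a streaming version that queries with probability $1/(1+\mu\cdot\text{gap})$, where the gap separates the two highest scores, and then takes a gradient step on the squared hinge loss. On separable data they obtained the rate $O(1/n)$ for the unsquared hinge loss.

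Their algorithm carries two models. The iterate $\theta_t$ chooses the labels, and the average of the iterates is returned. Their first theorem displays $\theta_t$, but its proof ends with Jensen's inequality and bounds the average. It is therefore natural to ask whether the model that chooses the labels is accurate at a prescribed time $n$.

Two features put this question outside the last-iterate theory of smooth stochastic gradient descent (SGD). First, perturbing the iterate changes all later query probabilities. Second, the squared multi-class hinge loss, although described as smooth in [15], is not differentiable where two wrong classes tie. We show that the first feature costs only a constant, while the second changes the rate. Our contributions are as follows.

(i) For two classes, the last iterate has hinge loss $O(1/n)$ for every $\mu$, with a constant polynomial in the problem parameters. The same holds for a multi-class variant that updates every violated class.

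(ii) For the original multi-class update with normalized margin $1/G$, the last iterate has hinge loss $O((\log n)^{\lceil G^2\rceil-1}/n)$. The bound is independent of the dimension and of the number of classes.

(iii) The exponent in (ii) is optimal up to a factor tending to four. Moreover, neither the hinge loss nor the classification error admits an $O(1/n)$ bound with a polynomial constant.

### 1.1 Related Work

Query probabilities inversely proportional to the margin go back to Cesa-Bianchi, Gentile and Zaniboni [3]. Liu and Li [13] interpret the binary algorithm of [15] as SGD on an equivalent loss, and identify an obstruction to this interpretation for vector-valued predictions. Haimovich et al. [8] extend the $O(1/n)$ analysis to other sampling rules. The rates in these two papers concern averaged iterates or averaged losses.

For SGD on smooth convex losses with a common minimizer, Attia et al. [1] proved the last-iterate rate $O(n^{-1/2})$ at the inverse-smoothness step size. Dereziński and Dong [5] improved it for quadratics. Schliserman and Koren [17] then obtained $1/n$ up to logarithms, and $O(1/n)$ for quadratics. Their result is the closest to ours. It applies to the algorithm of [15] only with two classes and all labels queried. It then controls the squared hinge loss, which gives $\tilde O(n^{-1/2})$ for the hinge loss. Like them, we compare a run with the runs that omit one update. We combine this with the likelihood ratio method [7] and the non-expansiveness of gradient steps [9].

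For nonsmooth problems, Harvey et al. [10] showed that the last iterate can lose one logarithmic factor. In their examples the active piece of a maximum keeps track of time, an idea that we also use. A recent preprint [11] gives last-iterate guarantees for passive-aggressive updates with a tuned step size and without separability. Renegar and Zhou [16] bound the time until *some* iterate of a stochastic feasibility method nearly satisfies most constraints.

We also use the finite length of Fejér monotone sequences when the target set has an interior point [2], and a variant of Novikoff's argument [14]. The conversion of online guarantees by averaging or voting is classical [6].

## 2 Background

### 2.1 Uncertainty Sampling

Examples $\omega_t=(x_t,y_t)$ are i.i.d. Given $\mu\ge0$, the label of $x$ is queried with probability
$$\sigma(\theta,x)=\frac1{1+\mu\,\mathrm{gap}(\theta,x)}.$$
For $k=2$ classes, $y\in\{-1,1\}$ and $\mathrm{gap}(\theta,x)=|\theta^\top x|$. For $k\ge3$ classes, $\theta$ has one block $\theta(j)$ per class, and the gap is the difference between the two largest scores $\theta(j)^\top x$.

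### 2.2 Max-margin linear classification

Each example $\omega=(x,y)$ defines a set $\mathcal A(\omega)$ of $k-1$ vectors. In the binary case, $\mathcal A(\omega)=\{yx\}$. In the multi-class case [4], $\mathcal A(\omega)=\{\phi(x,y)-\phi(x,j):j\ne y\}$, where $\phi(x,j)$ places $x$ in block $j$. The hinge loss is
$$\ell(\theta,\omega)=\max_{a\in\mathcal A(\omega)}(1-\theta^\top a)_+ .$$
A misclassified example has loss at least $1$.

Throughout, we assume that there are $R$ and $\theta_\star$ such that, almost surely,
$$\|a\|\le R\quad\text{and}\quad\theta_\star^\top a\ge2\qquad\text{for all }a\in\mathcal A(\omega).$$
Any separator with a positive margin can be rescaled to satisfy this. For an initial point $\theta_1$ and a step size $\gamma$, write
$$G=\tfrac12R\|\theta_\star\|,\qquad D=\|\theta_1-\theta_\star\|,\qquad\lambda=\gamma R^2,\qquad M=D^2/\gamma .$$
Thus $G^2$ is the perceptron mistake bound. We assume $0<\lambda\le1$, which covers the step sizes used in [15] for separable data.

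## 3 Uncertainty Sampling without Averaging

> **Algorithm 1** (the algorithms of [15], without averaging). For $t=1,2,\dots$:
>
> 1. Draw $z_t\sim\mathrm{Bernoulli}(\sigma(\theta_t,x_t))$, and query $y_t$ if $z_t=1$.
> 2. Set $\theta_{t+1}=\theta_t+\gamma z_t\,\ell(\theta_t,\omega_t)\,a_t$, where $a_t$ minimizes $\theta_t^\top a$ over $\mathcal A(\omega_t)$.
>
> **Algorithm 2** (all violated classes, as in the loss of Weston and Watkins [18]). Replace step 2 by $\theta_{t+1}=\theta_t+\gamma z_t\sum_{a\in\mathcal A(\omega_t)}(1-\theta_t^\top a)_+\,a$.

The two algorithms coincide for $k=2$. In Algorithm 1, we call the wrong class that defines $a_t$ the *competitor*.

Let $V(\theta)=\|\theta-\theta_\star\|^2$ and $\ell_t=\ell(\theta_t,\omega_t)$. For Algorithm 1, expanding the square gives
$$V(\theta_{t+1})\le V(\theta_t)-\gamma z_t\ell_t(\ell_t+2).\tag{1}$$
The iterates therefore stay in $\mathcal B=\{\theta:V(\theta)\le D^2\}$. In particular, the projection used in the multi-class analysis of [15] is inactive when its radius is at least $\|\theta_\star\|+D$.

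When $\ell_t>0$, the gap is at most $|1-\ell_t|$, so
$$\sigma(\theta_t,x_t)\,(\ell_t+2)\ge\frac1{1+\mu}.\tag{2}$$
By (1), (2) and convexity, the average of $\theta_1,\dots,\theta_n$ has expected hinge loss at most $(1+\mu)M/n$ for every $k$. This is the argument of [15], and it is our benchmark. Below, $\omega$ is an independent test example, and expectations cover both training and testing.

### 3.1 Binary Classification

**Theorem 1.** *For two classes, every $\mu\ge0$ and every $n\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\ell(\theta_n,\omega)\le\frac{2(1+\mu)\,M^{3/2}(1+\mu M)}{n}.$$
*The same bound holds for Algorithm 2 with $k$ classes if $\gamma(k-1)R^2\le1$.*

*Proof sketch.* The full proof is in Appendix A. The loss of $\theta_n$ is controlled by $\mathbb EV(\theta_n)-\mathbb EV(\theta_{n+1})$. This difference is the effect of one extra round, which can be inserted at any of $n$ positions. The total length of all steps is bounded. It therefore suffices to show that the expected final value of $V$ is Lipschitz in the starting point, uniformly in the number of rounds. A perturbation changes later query probabilities, but the updates that it affects also contract it. The squared changes in the query probabilities are then summable. ∎

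**On Mistake Bound.** The same quantity bounds the probability that $\theta_n$ misclassifies $\omega$.

**Discussion.** Averaging is unnecessary for the rate in $n$. The proof does not use an equivalent loss, so it needs no restriction on $\mu$ to ensure convexity.

### 3.2 Extension to Multi-class Classification

For $k\ge3$, two arbitrarily close iterates of Algorithm 1 can choose different competitors, and the perturbation argument breaks down. We replace it by an argument about a single trajectory, which also permits general query rules.

**Theorem 2.** *Let $K\ge G^2$ be an integer. Run Algorithm 1 with any number of classes and any query probabilities $\sigma_t\ge\sigma_0>0$, which may depend on $x_t$ and on the whole past. For all $n\ge2$ and $\varepsilon\in(0,1]$,*
$$\mathbb P\big(\ell(\theta_n,\omega)\ge\varepsilon\big)\le C\Big(1+\log\frac1\varepsilon\Big)^{2K+1}\frac{(\log n)^{K-1}}n,\qquad \mathbb E\,\ell(\theta_n,\omega)\le C\,\frac{(\log n)^{K-1}}n,$$
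*where $C$ depends only on $K$, $\lambda$, $RD$ and $\sigma_0$.*

The rule of Section 2.1 qualifies with $\sigma_0=1/(1+\mu(2G+RD))$.

*Proof sketch.* The full proof is in Appendix B. Suppose that the loss at time $n$ is positive. Then every earlier iterate has a *witness*: a future example on which its loss is comparable to the distance the algorithm has yet to travel. We jump from an iterate past its last witness, and repeat. The margin forces this chain to end within $K$ jumps.

Each jump starts from a stretch of time in which the iterate hardly moves, so that witnesses are rare examples. The probabilities of the jumps then multiply to order $1/n$. Each of the at most $K-1$ intermediate landings has $O(\log n)$ possible time scales. ∎

**On Mistake Bound.** Taking $\varepsilon=1$ bounds the classification error by $O((\log n)^{K-1}/n)$.

**Discussion.** The dependence on $\varepsilon$ is only logarithmic. Summing over time, the expected number of rounds $t\le n$ with $\ell_t\ge1/n$ is $O((\log n)^{3K+1})$, whereas (1) alone gives $O(n)$. The algorithm requests at least $\sigma_0n$ labels in expectation, but all except polylogarithmically many of them move the model by $O(1/n)$.

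### 3.3 A Lower Bound for Multi-class Classification

**Theorem 3.** *Fix $\lambda\in(0,1]$, $\mu\ge0$ and an integer $J\ge1$. There are $c,C>0$, depending only on these, with the following property. For every $k\ge J+2$ and $n\ge\max\{C,2^{8k}\}$, each statement below holds for Algorithm 1 on some $k$-class distribution with $G^2\le4J+3$, from some initial point.*

1. *$RD\le C$ and $\mathbb E\,\ell(\theta_n,\omega)\ge c\,k^{J-1/2}/n$.*
2. *$RD\le C\sqrt k$, and $\theta_n$ misclassifies $\omega$ with probability at least $c\,k^J/n$.*

*Proof sketch.* The full proof is in Appendix C. One frequent example acts as a clock. On certain rare examples many wrong classes nearly tie, and the clock decides the competitor. An update on such an example passes a margin violation to another example, whose frequency is about the inverse of the remaining time. After $J$ such passes there are about $k^J$ possible sequences of time scales. Each contributes order $1/n$ to the probability of a violation at time $n$. ∎

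**On Mistake Bound.** Since $J$ is arbitrary, part 2 rules out every error bound of the form $\mathrm{poly}(k,G,RD)/n$ at fixed $\lambda$ and $\mu$. By Theorem 1, Algorithm 2 with $\gamma=1/((k-1)R^2)$ does satisfy such a bound.

**Discussion.** Take $K=4J+3$ and $k=\lfloor\frac18\log_2n\rfloor$ in part 1. Over problems with $G^2\le K$ and $RD\le C$, the worst-case hinge loss of the last iterate lies between constant multiples of
$$\frac{(\log n)^{(K-5)/4}}n\qquad\text{and}\qquad\frac{(\log n)^{K-1}}n .$$
The average has loss $O(1/n)$ on the same class. The hard instances depend on $n$ and use a designed initial point. They exist also for $\mu=0$, so querying every label does not restore the rate.

## 4 Conclusion

On separable data, the model that selects the labels converges without averaging. It keeps the rate $1/n$ with two classes. With many classes it can lose a power of $\log n$ proportional to the inverse squared margin. We have not determined the constant in that exponent, whether a logarithm is needed for a fixed $k\ge3$, or the best power of $M$ in Theorem 1.

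# Appendix

## A Binary Classification

**Proof of Theorem 1.** It suffices to treat Algorithm 2. For an example $\omega$, let $A$ be the matrix whose rows are the vectors of $\mathcal A(\omega)$, so that $\gamma\|A\|^2\le1$. Put
$$r(\theta)=(\mathbf 1-A\theta)_+,\qquad F(\theta)=\theta+\gamma A^\top r(\theta).$$
The hinge loss is $\|r(\theta)\|_\infty$. Write $r=r(\theta)$ and $r'=r(\theta')$. Arguing coordinate by coordinate,
$$r^\top A(\theta-\theta_\star)\le-\|r\|^2-\|r\|_1,\qquad (r-r')^\top A(\theta-\theta')\le-\|r-r'\|^2 .$$
Expanding squares gives
$$V(F(\theta))\le V(\theta)-\gamma\big(\|r\|^2+2\|r\|_1\big),\tag{3}$$
$$\|F(\theta)-F(\theta')\|^2\le\|\theta-\theta'\|^2-\gamma\|r-r'\|^2.\tag{4}$$
By (3), the ball $\mathcal B$ is invariant. An update has length at most $\sqrt\gamma\,\|r\|_1$, so (3) also gives
$$\sum_t\|\theta_{t+1}-\theta_t\|\le\sqrt\gamma\,M/2 .$$

The iterates form a homogeneous Markov chain. Let $P$ be its transition operator. For every $t\le n$,
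$$\mathbb EV(\theta_n)-\mathbb EV(\theta_{n+1})=\mathbb E\big[(P^{n-t}V)(\theta_t)-(P^{n-t}V)(\theta_{t+1})\big].$$
Sum over $t=1,\dots,n$ and apply Lemma 1 below. Since $D=\sqrt{\gamma M}$,
$$n\big(\mathbb EV(\theta_n)-\mathbb EV(\theta_{n+1})\big)\le3D(1+\mu M)\frac{\sqrt\gamma M}2=\tfrac32\,\gamma M^{3/2}(1+\mu M).$$
By (2) and (3), the left side is at least $n\gamma\,\mathbb E\ell(\theta_n,\omega)/(1+\mu)$. ∎

**Lemma 1.** *For every $m\ge0$, the function $P^mV$ is $3D(1+\mu M)$-Lipschitz on $\mathcal B$.*

**Proof.** Let $q(r)$ be the difference between the two largest entries of the list $(1,r)$. The function $q$ is piecewise affine and $\sqrt2$-Lipschitz, and $q(r)<1/2$ implies $\|r\|_\infty>1/2$.

If $r\ne0$, then $q(r)$ equals the gap. For two classes this is immediate. In general, $(1,r)$ is the score vector shifted so that the true class has score $1$, then truncated at zero. When $r\ne0$, the truncation leaves its two largest entries unchanged. If $r=0$, the update vanishes. We may therefore use the query probability $p=1/(1+\mu q(r))$ without changing the chain.

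Fix the examples $\omega_1,\dots,\omega_m$. Let the starting point move at unit speed along a segment in $\mathcal B$, with parameter $s$. For a fixed query pattern $z\in\{0,1\}^m$, the quantities $\theta_t,r_t,q_t$ are continuous and piecewise affine in $s$, with finitely many pieces. They depend on $z$ only through $z_1,\dots,z_{t-1}$. The pattern has probability
$$\pi(z)=\prod_tp_t^{z_t}(1-p_t)^{1-z_t}.$$
We bound the derivative of $\Phi(s)=\sum_z\pi(z)V(\theta_{m+1})$ away from the finitely many breakpoints. Dots denote derivatives in $s$.

Iterating (4) gives $\|\dot\theta_{m+1}\|^2+\gamma\sum_tz_t\|\dot r_t\|^2\le1$. Hence, for every pattern,
$$\|\dot\theta_{m+1}\|\le1,\qquad\sum_tz_t\dot q_t^2\le2/\gamma.\tag{5}$$
Next, $\dot\pi=\pi\sum_tX_t$, where
$$X_t=\frac{\dot p_t(z_t-p_t)}{p_t(1-p_t)}.$$
We set $X_t=0$ when $p_t=1$. This is valid because $p_t$ is then locally constant: either $\mu=0$, or $q_t$ is locally affine, nonnegative and zero at $s$.

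Under $\pi$, the $X_t$ are martingale differences. We have $\dot p_t=-\mu p_t^2\dot q_t$ and $1-p_t=\mu q_tp_t$. Split the rounds into two groups.

* If $q_t\ge1/2$, the conditional variance of $X_t$ is $\mu p_t^2\dot q_t^2/q_t\le2\mu p_t\dot q_t^2$. Since $p_t$ is the conditional mean of $z_t$, (5) shows that the sum of these $X_t$ has second moment at most $4\mu/\gamma$.
* If $q_t<1/2$, the conditional mean of $|X_t|$ is $2|\dot p_t|\le2\mu p_t|\dot q_t|$. By (3), at most $M$ such rounds have $z_t=1$. By Cauchy–Schwarz and (5), the expected sum of these $|X_t|$ is at most $2\mu\sqrt{2M/\gamma}$.

It follows that $\sum_z|\dot\pi|\le2\sqrt{\mu/\gamma}+2\mu\sqrt{2M/\gamma}$. Since $\sum_z\dot\pi=0$ and $0\le V\le D^2$ on $\mathcal B$,
$$|\dot\Phi|\le2D+\frac{D^2}2\sum_z|\dot\pi|\le D\big(2+\sqrt{\mu M}+\sqrt2\,\mu M\big)\le3D(1+\mu M).$$
Integrating in $s$ and averaging over the examples proves the lemma. ∎

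## B Multi-class Classification

**Proof of Theorem 2.** Rescale so that $R=1$. Then $\gamma=\lambda$, and $\ell(\cdot,\omega)$ is $1$-Lipschitz. Generate $z_t=\mathbf 1\{\xi_t\le\sigma_t\}$ from independent uniform variables $\xi_t$. Call round $t$ *forced* if $\xi_t\le\sigma_0$. Use $\omega_n$ as the test example, and set $z_n=1$, which does not affect $\theta_n$. Define
$$w_t=\lambda z_t\ell_t,\qquad L(v)=\sum_{t=v}^nw_t,\qquad\eta=\frac1{5K^2}.$$
The unit vector $u=\theta_\star/\|\theta_\star\|$ satisfies $u^\top a_t\ge K^{-1/2}$. Therefore
$$u^\top(\theta_{n+1}-\theta_v)\ge L(v)/\sqrt K.\tag{6}$$
In particular, $L(1)\le2D\sqrt K$. A round $t\in[v,n]$ is a *witness* for $v$ if $\ell(\theta_v,\omega_t)>\eta L(v)$.

*Step 1: calm cells.* Let $m$ be the least positive integer with $2D\sqrt K(1-\lambda\eta)^m<\lambda\varepsilon$. Then $m=O(1+\log(1/\varepsilon))$. The tail bound is trivial if $n\le m$. Otherwise, let $N\ge0$ be maximal with $m(2^{N+1}-1)\le n-1$. Then $N+1\le\log_2n$ and $2^{-N-1}\le2m/n$.

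Split the last $m(2^{N+1}-1)$ rounds before $n$ into consecutive *blocks* $b=0,\dots,N$. Block $b$ consists of $m$ consecutive *cells* of $2^{N-b}$ rounds each. Add round $n$ to block $N$, without placing it in a cell. Block $b$ then has at most $2m\,2^{N-b}$ rounds.

A cell $I$ starting at $v$ is *calm* if $\sum_{t\in I}w_t\le\lambda\eta L(v)$. On the event $\ell_n\ge\varepsilon$, every block has a calm cell. Otherwise $L$ would shrink by a factor $(1-\lambda\eta)^m$ across that block, contradicting $L(n)\ge\lambda\varepsilon$.

If $s$ is a forced round of a calm cell starting at $v$, then
$$\ell(\theta_v,\omega_s)\le\ell_s+\|\theta_s-\theta_v\|\le\frac1\lambda\sum_{t=v}^sw_t\le\eta L(v).\tag{7}$$

*Step 2: a short chain.* For a cell $I$ starting at $v$ and a block $b$, let $E(I,b)$ be the event that some round $t\ge v$ of block $b$ satisfies
$$\ell(\theta_v,\omega_t)>\ell(\theta_v,\omega_s)\quad\text{for all forced }s\in I.$$

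Suppose that $\ell_n\ge\varepsilon$, and set $b_0=-1$. Given $b_{r-1}<N$, choose a calm cell $I_r$ in block $b_{r-1}+1$, and let $v_r$ be its first round. By Lemma 2(a) below, $v_r$ has a witness. Let $b_r$ be the block containing its last witness.

This produces $b_0<b_1<\dots<b_J=N$. By Lemma 2(b), $J\le K$. By (7), every event $E(I_r,b_r)$ occurs.

*Step 3: counting chains.* Now fix a deterministic choice of such blocks and cells. Given the history before $v_r$, the variables $\ell(\theta_{v_r},\omega_t)$ for $t\ge v_r$ are i.i.d. and independent of the $\xi$'s.

Fix $t$, and let $Z$ be the number of forced rounds in $I_r\setminus\{t\}$. By exchangeability, round $t$ strictly beats all of them with conditional probability at most $\mathbb E[1/(1+Z)]$. This is at most $1/(\sigma_0|I_r|)$, because $Z$ stochastically dominates a $\mathrm{Binomial}(|I_r|-1,\sigma_0)$ variable. A union bound over block $b_r$ gives
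$$\mathbb P\big(E(I_r,b_r)\mid\text{history before }v_r\big)\le\frac{4m}{\sigma_0}\,2^{\,b_{r-1}-b_r}.$$
For $r<J$, the event $E(I_r,b_r)$ is determined before round $v_{r+1}$. All $J$ events therefore occur with probability at most $(4m/\sigma_0)^J2^{-N-1}$. There are at most $m^J(N+1)^{J-1}$ choices of length $J$. Hence
$$\mathbb P(\ell_n\ge\varepsilon)\le K\Big(\frac{4m^2}{\sigma_0}\Big)^K(\log_2n)^{K-1}\,\frac{2m}n .$$
This is the tail bound. The bound on the mean follows by integration, since $\ell_n\le D$ and $(1+\log(1/\varepsilon))^{2K+1}$ is integrable on $(0,1]$. ∎

**Lemma 2.** *Suppose that $w_n>0$.*

*(a) Every $v\le n$ has a witness.*

*(b) Let $v_1<\dots<v_J\le n$. If, for each $r<J$, all witnesses for $v_r$ precede $v_{r+1}$, then $J\le K$.*

**Proof.** Let $t\ge v$. If $w_t>0$, then $a_t^\top(\theta_t-\theta_v)\le\ell(\theta_v,\omega_t)-\ell_t$. Since also $w_t\le\ell_t$, expanding the square gives
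$$\|\theta_{t+1}-\theta_v\|^2-\|\theta_t-\theta_v\|^2\le2w_t\,\ell(\theta_v,\omega_t).\tag{8}$$
This is trivially true when $w_t=0$.

(a) If $v$ had no witness, summing (8) and using (6) would give $L(v)^2/K\le2\eta L(v)^2$, which is false.

(b) Put $\Delta_r=\theta_{n+1}-\theta_{v_r}$, $L_r=L(v_r)$ and $L_{J+1}=0$. For $r<s$, sum (8) with $v=v_r$ over $t\ge v_s$. None of these rounds is a witness for $v_r$, so
$$\|\Delta_r\|^2\le\|\Delta_r-\Delta_s\|^2+2\eta L_rL_s.\tag{9}$$
Expanding (9) gives
$$2\Delta_r^\top\Delta_s\le\|\Delta_s\|^2+2\eta L_rL_s .$$
Apply (9) also to consecutive indices, and use $\|\Delta_s-\Delta_{s+1}\|\le L_s-L_{s+1}$. This gives
$$\|\Delta_s\|^2\le L_s(L_s-L_{s+1})+2\eta L_s^2 .$$
The last bound holds for $s=J$ as well, because $\|\Delta_J\|\le L_J$. Combining these inequalities with (6),
$$\begin{aligned}\frac{J^2}K\le\Big\|\sum_r\frac{\Delta_r}{L_r}\Big\|^2&\le\sum_{r\le s}\frac{\|\Delta_s\|^2}{L_rL_s}+\eta J(J-1)\\&\le\sum_r\frac1{L_r}\sum_{s\ge r}(L_s-L_{s+1})+2\eta J^2=J+2\eta J^2.\end{aligned}$$
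Thus $1/K-1/J\le2\eta<1/K-1/(K+1)$, and so $J\le K$. ∎

## C The Lower Bound

**Proof of Theorem 3.** Name the classes $0,1,\dots,S$, where $S=k-1$. Every example has label $0$, and the other classes act as competitors. For $j\ge1$, define the residual
$$\rho_j(x)=1-(\theta(0)-\theta(j))^\top x .$$
The loss on $x$ is the positive part of its largest residual. An update on $x$ with competitor $j$ and loss $\ell$ changes $\rho_{j'}(x')$ by
$$-\gamma\ell\,\big(1+\mathbf 1\{j'=j\}\big)\,x^\top x'.\tag{10}$$
Below, $c$ and $C$ depend only on $\lambda,\mu,J$. A parameter $\epsilon>0$ is chosen last. The notation $o(1)$ refers to $\epsilon\to0$ with everything else, including $n$, fixed.

*Step 1: the inputs.* Let $\alpha=1/(10J)$ and $\epsilon\le\alpha$. Take orthonormal vectors $e$, $f_0,\dots,f_{J-1}$, $g_1,\dots,g_J$, and $h_{r,i}$ for $1\le r\le J$ and $1\le i\le S$. The inputs are:

* the *clock* $e$;
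* the *routers* $U_{0,1}=f_0+\epsilon e$ and $U_{r,i}=f_r-\alpha h_{r,i}+\epsilon e$, for $1\le r<J$;
* the *detectors* $W_{r,i}=g_r-\alpha f_{r-1}+\alpha h_{r,i}$, for $1\le r\le J$.

We take $R^2=2(1+2\alpha^2)$, so that $\gamma=\lambda/R^2<1/2$. Let
$$\theta_\star(0)=2\Big(e+\sum_rf_r+(1+\alpha)\sum_rg_r\Big),\qquad\theta_\star(j)=0\quad(j\ge1).$$
All margins are at least $2$, and
$$G^2=2(1+2\alpha^2)\big(1+J+(1+\alpha)^2J\big)\le4J+3.$$

Put $\tau_i=4^{S-i}\lfloor n/4^S\rfloor$. Since $4^S\le n^{1/4}$, we have $\tau_S\ge n^{3/4}/2$ and $n/8\le\tau_1\le n/4$. Each router or detector with second index $i$ has mass $1/\tau_i$. The clock has the remaining mass $p$, which is at least $1/2$ for $n\ge C$.

A *tick* is a round in which the clock is drawn and queried. Set
$$\nu=\frac p{1+\mu},\qquad n_1=1,\qquad n_j=\big\lceil\nu(n-\tfrac32\tau_j)\big\rceil\quad(2\le j\le S).$$
These integers are strictly increasing for $n\ge C$. Lemma 3 below provides initial clock residuals $b_1,\dots,b_S\in(0,1/n)$ such that, when the clock runs alone, there are no ties and class $j$ is first selected at tick $n_j$. Let $d>0$ be the smallest drop in $\theta(j)^\top e$ at these first selections, and put $\zeta=d/(2S)$.

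*Step 2: the initial point.* For a parameter $A_0\in(0,C]$, define
$$B_r=\tfrac12\gamma\alpha A_{r-1},\qquad A_r=\tfrac12\gamma\alpha^2B_r .$$
For $j\ge1$, let
$$\theta_1(j)=b_je+\sum_{r=1}^J\frac{2B_r}\alpha h_{r,j}-\epsilon(b_j+j\zeta)\sum_{r=0}^{J-1}f_r .$$
The vector $\theta_1(0)$ has coefficient $1$ on $e$, $1-A_0$ on $f_0$, $1+A_r$ on $f_r$ for $r\ge1$, and $0$ on every $h_{r,i}$. Its coefficient on $g_r$ is chosen so that $\theta_1(0)^\top W_{r,i}=1+5B_r$. For small $\epsilon$,
$$R^2D^2\le C(1+SA_0^2).\tag{11}$$
Up to $o(1)$, the initial residuals are $\rho_j(U_{0,1})=A_0$ and, for $r\ge1$,
$$\rho_j(U_{r,i})=-A_r-2B_r\mathbf 1\{j=i\},\qquad\rho_j(W_{r,i})=-5B_r+2B_r\mathbf 1\{j=i\}.$$

*Step 3: routes and their probabilities.* A *route* is a sequence $1=i_0<i_1<\dots<i_J\le S$. Its inputs, in order, are
$$U_{0,i_0},\ W_{1,i_1},\ U_{1,i_1},\ \dots,\ U_{J-1,i_{J-1}},\ W_{J,i_J}.$$
A *schedule* assigns a firing time $t$ to each of these inputs except the last, subject to
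$$n-t\in(2\tau_{i_r},3\tau_{i_r}]\ \text{ for }U_{r-1,i_{r-1}},\qquad n-t\in(\tau_{i_r},2\tau_{i_r}]\ \text{ for }W_{r,i_r}.$$
These times increase along the route. Each input is *released* at the firing time of its predecessor, and the first input is released at time $0$.

Generate the queries from uniform variables $\xi_t$ as in Appendix B. The event of a schedule requires two things:

* At each firing time, the scheduled input is drawn and $\xi_t\le1/(1+\mu(1+A_0))$.
* No input of the route is drawn at any other round after its release and before round $n$.

For each input, multiply its mass by the number of rounds after its release. The product is at most $8$ for the first input and at most $3$ for the others. Rounds are independent, and $1-x\ge\exp(-2x)$ on $[0,1/2]$. The event therefore has probability at least $c$ times the product of the masses of the $2J-1$ scheduled inputs.

Different schedules of one route give disjoint events, since each firing time is the first draw of that input after its release. The union $E$ of these events thus satisfies
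$$\mathbb P(E)\ge c\prod_{r=1}^J\frac{\tau_{i_r}}{\tau_{i_{r-1}}}=c\,\frac{\tau_{i_J}}{\tau_1}.$$
Let $\mathcal G$ be the event that
$$\Big|\sum_{s\le t}\big(z_s\mathbf 1\{x_s=e\}-p\,\sigma(\theta_s,e)\big)\Big|\le n^{2/3}\quad\text{for all }t<n.$$
The maximal Azuma–Hoeffding inequality gives $\mathbb P(\mathcal G^c)\le2\exp(-n^{1/3}/2)$. Since $\tau_S/\tau_1\ge n^{-1/4}$, for $n\ge C$ we obtain
$$\mathbb P(E\cap\mathcal G)\ge c\,\tau_{i_J}/n.\tag{12}$$

*Step 4: the run follows the route.* We claim that on $E\cap\mathcal G$, for small $\epsilon$:

* The clock selects the same competitors as in Lemma 3, and the scores on $e$ differ from those of the isolated clock by $o(1)$.
* The only other nonzero updates are the scheduled ones.
* Router $U_{r-1,i_{r-1}}$ fires with competitor $i_r$ and loss $A_{r-1}+o(1)$.
* Detector $W_{r,i_r}$ then has competitor $i_r$ and loss $B_r+o(1)$ until it fires, or until time $n$ if $r=J$.

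We use induction on the round. There are finitely many histories, so one sufficiently small $\epsilon$ serves for all of them.

*The clock.* Apart from ticks, only router updates change the scores on $e$, and they do so by $O(\epsilon)$. The isolated clock has no ties, so its selections are preserved. Its loss stays in $(0,2/n)$, which gives $|\sigma(\theta_t,e)-1/(1+\mu)|\le2/n$.

On $\mathcal G$, the number of ticks before round $t$ is therefore within $n^{2/3}+3$ of $\nu t$. Recall that $\tau_S\ge n^{3/4}/2$. At the firing time of $U_{r-1,i_{r-1}}$, the number of ticks then lies in $[n_{i_r-1},n_{i_r})$ for $n\ge C$. Hence $i_r$ is the smallest class that the clock has not yet selected.

*The residuals.* At $\epsilon=0$, the only negative inner products between inputs are
$$U_{r-1,i}^\top W_{r,i'}=-\alpha,\qquad W_{r,i}^\top U_{r,i}=-\alpha^2 .$$
Each input of the route is also orthogonal, at $\epsilon=0$, to the clock and to all earlier inputs of the route except its predecessor. Up to $o(1)$, formula (10) gives the following.

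* When $U_{r-1,i_{r-1}}$ fires with competitor $i_r$, the residual $\rho_j(W_{r,i})$ becomes $-3B_r+2B_r\mathbf 1\{j=i\}+2B_r\mathbf 1\{j=i_r\}$. This equals $B_r$ if $j=i=i_r$, and is at most $-B_r$ otherwise.
* When $W_{r,i_r}$ fires, $\rho_j(U_{r,i_r})$ becomes $A_r$ for $j\ne i_r$, and $3A_r-2B_r<0$ for $j=i_r$.
* The only other increase for an input off the route occurs when $W_{r+1,i_{r+1}}$ fires. It raises the residuals of $U_{r,i}$, $i\ne i_r$, by at most $2\gamma\alpha B_{r+1}=\gamma^2\alpha^2A_r<A_r$, so they stay negative.

Thus routers and detectors that are off the route, or not yet released, have zero loss. Released inputs are drawn only at their firing times. Their labels are then queried, because the gap is at most $|1-\ell|\le1+A_0$.

*The competitor of a router.* When $U_{r,i_r}$ fires, no earlier update has involved $f_r$. For $r\ge1$, we also have $\theta(j)^\top h_{r,i_r}=0$ for $j\notin\{0,i_r\}$, while class $i_r$ has a negative residual and cannot be the competitor. Every remaining wrong class therefore has the exact score
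$$\theta(j)^\top U_{r,i_r}=\epsilon\big(\theta(j)^\top e-b_j-j\zeta\big).$$
The bracket is $-j\zeta+o(1)\ge-d/2+o(1)$ if the clock has not selected $j$. Otherwise it is at most $-d+o(1)$. The competitor is thus the smallest class not yet selected, which is $i_{r+1}$. This completes the induction.

*Step 5: summing over routes.* On $E\cap\mathcal G$, the competitors of the routers determine the route, so these events are disjoint for different routes. On each of them, $\theta_n$ has loss at least $B_J/2$ on an input of mass $1/\tau_{i_J}$. By (12),
$$\mathbb P\big(\ell(\theta_n,\omega)\ge B_J/2\big)\ge\frac cn\binom{S-1}J\ge\frac{c'k^J}n,$$
where $c'>0$ depends only on $\lambda,\mu,J$.

The ratio $B_J/A_0$ is a positive constant depending only on $\lambda$ and $J$. Taking $A_0=S^{-1/2}$ and using (11) proves part 1. Taking the constant $A_0$ for which $B_J=4$ proves part 2, since a loss of at least $2$ is a misclassification. ∎

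**Lemma 3.** *Let $0<\gamma<1/2$ and $1=n_1<\dots<n_S\le n$. Consider repeated updates on $e$ alone. There are initial residuals $b\in(0,1/n)^S$ such that the largest residual is unique and positive at each of the first $n$ ticks, and class $j$ is first selected at tick $n_j$.*

**Proof.** By (10), a tick with loss $\ell$ lowers the selected residual by $2\gamma\ell$ and every other residual by $\gamma\ell$. The selected residual remains positive, and hence so does the loss.

We add the classes one at a time. For a single class, any $b_1\in(0,1/n)$ works. Suppose that the claim holds with classes $1,\dots,j-1$. In that run, let $\ell_t$ be the loss at tick $t$, and put
$$T_t=\gamma\sum_{s<t}\ell_s,\qquad H_t=\ell_t+T_t=\max_i(\rho_i+T_t).$$
A tick strictly lowers $\rho_i+T_t$ for the selected class and leaves it unchanged for the others. Since there are no ties, $H_t$ is strictly decreasing. It also lies in $(0,1/n)$.

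A new class with initial residual $b_j$ has residual $b_j-T_t$, and no effect on the other classes, until it is selected. Choose $b_j\in(H_{n_j},H_{n_j-1})$. Then class $j$ is first selected at tick $n_j$, and there are no ties up to that tick. These properties persist under small perturbations of $(b_1,\dots,b_j)$.

For a fixed sequence of selections, the residual vector is an invertible linear function of its initial value, because each tick has determinant $1-2\gamma$. The initial values that produce a tie within $n$ ticks therefore lie in finitely many hyperplanes. A small perturbation avoids them, which completes the induction. ∎
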